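# Beyond the Best of Three Worlds: The Joint Minimax Dynamic Regret of Strongly Convex and Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dynamic regret of $\lambda$-strongly convex, $L$-smooth and $G$-Lipschitz functions. Zhao and Zhang (2021) proved that $\Theta(\kappa)$ gradient queries per round, where $\kappa=L/\lambda$, give regret $O(\min\{\mathcal P_T,\mathcal S_T,\mathcal V_T\})$, the smallest of the path-length, the squared path-length and the function variation. For every number $K\ge1$ of queries, we determine the minimax regret under simultaneous budgets on these three quantities, up to universal constants. The answer is a minimum of *five* terms. Two of them mix the regularities, and they can beat the best of the three optimal single-regularity bounds by a factor of order $\kappa^{1/3}$. The lower bound covers randomized algorithms. Without knowledge of the budgets, a randomized algorithm attains the three single-regularity terms with no loss in order, and the two mixed terms up to a factor polylogarithmic in $\kappa$.

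## 1. Introduction

In online convex optimization, a learner chooses $x_t$ from a convex set $\mathcal X$ and then pays $f_t(x_t)$. Static regret compares its total loss with that of one fixed decision, which is a weak benchmark if the environment drifts. *Dynamic regret* compares it with the minimizer $x_t^*$ of each loss:
$$\text{D-Regret}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^Tf_t(x_t^*).$$
A useful bound on this quantity has to depend on how much the losses change. Three regularities are commonly used.

- Path-length (Zinkevich, 2003): $\mathcal P_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|$.
- Squared path-length (Zhang et al., 2017): $\mathcal S_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|^2$.
- Function variation (Besbes et al., 2015): $\mathcal V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|$.

For strongly convex and smooth losses, Mokhtari et al. (2016) obtained $O(\mathcal P_T)$ regret. Zhang et al. (2017) obtained $O(\min\{\mathcal P_T,\mathcal S_T\})$ with Online Multiple Gradient Descent (OMGD), assuming small gradients at the minimizers. Zhao and Zhang (2021) showed that OMGD, with $\Theta(\kappa)$ queries per round, has the best-of-three-worlds guarantee
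$$\text{D-Regret}_T=O(\min\{\mathcal P_T,\mathcal S_T,\mathcal V_T\}).\tag{1}$$
Chang and Shahrampour (2021) reached $O(\mathcal S_T)$ with one query in the unconstrained case, with a coefficient of order $\kappa^3L$. Wan et al. (2023) gave a projection-free counterpart of (1).

Acceleration has been studied for the related problem of tracking. Madden et al. (2021) bound the distance to the minimizer using restarted Nesterov steps on stale losses, and prove a matching lower bound. Kamijima et al. (2026) drop strong convexity and bound the per-round error by $O((LD^2\delta^2/K^2)^{1/3}+\delta)$ asymptotically, where $D$ is the diameter and $\delta$ the per-round variation.

We ask for the best possible guarantee with $K$ queries per round. Put $q=1+\sqrt\kappa/K$. Under the budgets $\mathcal P_T\le P$, $\mathcal S_T\le S$ and $\mathcal V_T\le V$, we prove that the minimax regret has order
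$$\mathcal R_K(P,S,V)=\min\left\{qGP,\ \ q^2LS,\ \ qV,\ \ V+\Big(\frac{\kappa LSV^2}{K^4}\Big)^{1/3},\ \ V+\Big(\frac{\kappa G^2P^2V}{K^3}\Big)^{1/3}\right\}.\tag{2}$$
This improves (1) in two ways. First, $\Theta(\sqrt\kappa)$ queries are necessary and sufficient for regret of order $\min\{GP,LS,V\}$ with universal constants. Second, with fewer queries the best of three worlds is *not* the optimal rate, even if each of the three coefficients is optimal. The last two entries of (2), together with the lower bound showing that no further entry is missing, are our main contribution. To our knowledge they are new.

## 2. Algorithms: Momentum, Restarts and Radius Control

In round $t$ the learner submits $x_t\in\mathcal X$ and then queries $\nabla f_t$ at up to $K$ adaptively chosen points of $\mathcal X$. Earlier losses cannot be queried. The losses are fixed in advance, and $\lambda,L,G$ are known.

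All our algorithms use one accelerated step, in a standard form (Auslender and Teboulle, 2006; Ghadimi and Lan, 2012). For $w,z\in\mathcal X$, $A\ge0$ and $a,\mu>0$, the operation $\mathrm{Step}(f;w,z;A,a,\mu)$ makes one query and returns $(w',z')$, where
$$y=\frac{Aw+az}{A+a},\qquad z'=\Pi_{\mathcal X}\Big[\frac{\mu z+a\lambda y-a\nabla f(y)}{\mu+a\lambda}\Big],\qquad w'=\frac{Aw+az'}{A+a}.$$

**Algorithm 1: MOM$(m)$, for $m\ge1$.** Start with $w=z=x_1$. In round $t$:

1. Submit $x_t$.
2. Repeat $K$ times: $(w,z)\leftarrow\mathrm{Step}(f_t;w,z;m,1,L/m)$.
3. Let $x_{t+1}$ be the mean of the $K$ new values of $w$.

Momentum is carried across rounds, and $m$ trades speed against sensitivity to changes in the loss. Devolder et al. (2013) use this kind of trade-off for inexact oracles. The second algorithm discards its momentum after every round.

**Algorithm 2: RES.** Let $A_k=k(k+1)/2$. In round $t$:

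1. Submit $x_t$ and set $w^0=z^0=x_t$.
2. For $k=1,\dots,K$, set $(w^k,z^k)=\mathrm{Step}(f_t;w^{k-1},z^{k-1};A_{k-1},k,2L+\lambda A_{k-1})$.
3. Set $x_{t+1}=(x_t+z^1+w^K+z^K)/4$.

The path-length bounds require longer steps after a large move of the minimizer. The next procedure provides them. Tying the step size to the distance travelled is familiar from parameter-free optimization (Ivgi et al., 2023).

**Algorithm 3: Radius control, with parameter $\mu_0$.** Let $B=2^{14}G^2/\lambda$ and $\rho=\sqrt{B/\mu_0}$. Each epoch has a center $c$ and a radius $r$, initially $x_1$ and $\rho$. An epoch sets $z=c$ and $\mu=B/r^2$, and then repeatedly updates $z$. After each update:

- *Exit.* If $\|z-c\|\ge r$, start a new epoch with center $c$ and radius $2r$.
- *Timeout.* Otherwise, if $r>\rho$ and the epoch has made $N=\lceil256\mu/\lambda\rceil$ updates, start a new epoch with radius $r/2$, centered at the mean of the $N$ updated points.

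We use radius control in two ways.

- **MOM$^+(m)$** takes $\mu_0=L/m$ and makes $K$ updates $(w,z)\leftarrow\mathrm{Step}(f_t;w,z;m,1,\mu)$ per round. It never resets $w$, and it forms $x_{t+1}$ as MOM does.
- **RES$^+$** takes $\mu_0=16\lambda q^2$, submits $x_t=z$, and makes one update per round. The update is a full round of RES if $r=\rho$, and $\mathrm{Step}(f_t;z,z;0,1,\mu)$ if $r>\rho$.

## 3. Dynamic Regret Analysis

Section 3.1 states the earlier result and our main theorem. Sections 3.2 and 3.3 prove the upper and lower bounds, and Section 3.4 compares the five terms. We work under the following assumption.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex. Each $f_t$ is continuously differentiable, and for all $x,y\in\mathcal X$:

- $\frac\lambda2\|y-x\|^2\le f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle\le\frac L2\|y-x\|^2$;
- $\|\nabla f_t(x)\|\le G$.

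These conditions imply $\operatorname{diam}\mathcal X\le2G/\lambda$. By passing to its affine hull, we may assume that $\mathcal X$ has nonempty interior. Write $\mathcal E_T=\sum_t\|\nabla f_t(x_t^*)\|^2$. To include the initial error, put $x_0^*=x_1$, $d_t=\|x_t^*-x_{t-1}^*\|$, and
$$\bar P=\sum_{t=1}^Td_t,\qquad\bar S=\sum_{t=1}^Td_t^2,\qquad\bar V=\mathcal V_T+f_1(x_1)-f_1(x_1^*).$$

### 3.1 The Joint Minimax Rate

We restate the result to be improved.

**Theorem 1** (Theorem 2 of Zhao and Zhang, 2021). *Under Assumption 1, OMGD with step size $1/L$ and $K=\lceil4(\kappa+1)\ln4\rceil$ satisfies (1), provided that $\mathcal E_T=O(\mathcal S_T)$.*

From here on, asymptotic notation hides universal constants only.

**Theorem 2.** *Let $K\ge1$, $L\ge\lambda>0$, $G>0$, $P\ge G/\lambda$, $S\ge G^2/\lambda^2$ and $V\ge G^2/\lambda$. Consider all horizons, dimensions, domains and loss sequences that satisfy Assumption 1 and*
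$$\mathcal E_T=0,\qquad\mathcal P_T\le P,\qquad\mathcal S_T\le S,\qquad\mathcal V_T\le V.$$
*Some deterministic algorithm with $K$ queries per round has regret $O(\mathcal R_K(P,S,V))$ on all of them. Every randomized algorithm with $K$ queries per round has expected regret $\Omega(\mathcal R_K(P,S,V))$ on at least one of them.*

**Remark 1.** The lower limits on $P,S,V$ only absorb start-up terms. The condition $\mathcal E_T=0$ matters only for the second entry of (2): without it, the upper bound holds with $\mathcal E_T/L$ added to that entry. Section 4.1 removes the need to know the budgets.

### 3.2 Upper Bounds

Each entry of (2) comes from one of the algorithms in Section 2.

**Theorem 3.** *Under Assumption 1, the dynamic regret is bounded as follows.*

| | Algorithm | Bound |
|---|---|---|
| (a) | MOM$(\sqrt\kappa)$ | $6q\bar V$ |
| (b) | MOM$(MK)$, $1\le M\le\sqrt\kappa/K$ | $6M\bar V+3\kappa L\bar S/(M^2K^4)$ |
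| (c) | MOM$^+(MK)$, $M\ge1$ | $4M\bar V+1664\sqrt{\kappa/(MK^3)}\,G\bar P$ |
| (d) | RES | $1536\,q^2L\bar S+\mathcal E_T/L$ |
| (e) | RES$^+$ | $6720\,qG\bar P+2048\,G^2/\lambda$ |

The proof needs two lemmas. The first is the usual one-step inequality for accelerated methods.

**Lemma 1.** *Let $f$ satisfy Assumption 1 and let $(w',z')=\mathrm{Step}(f;w,z;A,a,\mu)$. Then $\|z'-z\|\le3aG/\mu$, and for every $u\in\mathcal X$,*
$$(A+a)(f(w')-f(u))+\frac{\mu+a\lambda}2\|z'-u\|^2\le A(f(w)-f(u))+\frac\mu2\|z-u\|^2+\varepsilon,$$
*where $\varepsilon=2a^2G^2/\mu$. If $La^2\le\mu(A+a)$, one may take $\varepsilon=0$.*

**Proof of Lemma 1.** Nonexpansiveness of the projection and $\lambda\|y-z\|\le2G$ give the first claim.

Let $l(x)=f(y)+\langle\nabla f(y),x-y\rangle$. The point $z'$ minimizes over $\mathcal X$ the $(\mu+a\lambda)$-strongly convex function $al(x)+\frac{a\lambda}2\|x-y\|^2+\frac\mu2\|x-z\|^2$. Comparing with $u$ and using strong convexity of $f$,
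$$al(z')+\frac\mu2\|z'-z\|^2+\frac{\mu+a\lambda}2\|z'-u\|^2\le af(u)+\frac\mu2\|z-u\|^2.$$
Also, $(A+a)l(w')\le Af(w)+al(z')$. Since $w'-y=a(z'-z)/(A+a)$,
$$(A+a)(f(w')-l(w'))\le\min\Big\{\frac{La^2\|z'-z\|^2}{2(A+a)},\ 2aG\|z'-z\|\Big\}\le\frac\mu2\|z'-z\|^2+\varepsilon.$$
Adding the three inequalities proves the lemma. ∎

The second lemma shows that radius control charges $O(\mu_0\rho)$ per unit of movement, however far away the minimizer is.

**Lemma 2.** *Let $u_0=x_1$ and $u_1,u_2,\ldots\in\mathcal X$. Suppose the $j$-th update $z\mapsto z'\in\mathcal X$ of Algorithm 3 satisfies $\|z'-z\|\le r$, and let $\ell_j$ be a number with*
$$\ell_j\le\frac\mu2\big(\|z-u_j\|^2-\|z'-u_j\|^2\big)+\mathbf 1\{r>\rho\}\Big(\frac{5G^2}\mu-\frac\lambda2\|z'-u_j\|^2\Big).\tag{3}$$
*Then, after any number of updates including $n_{\rm exit}$ exits,*
$$\sum_j\ell_j+\frac B8n_{\rm exit}\le13\sqrt{B\mu_0}\sum_j\|u_j-u_{j-1}\|.$$

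**Proof of Lemma 2.** Fix an epoch consisting of the updates $j_0<j\le j_1$. Let $z_j$ be the point after update $j$, with $z_{j_0}=c$. Define
$$p=\sum_{j_0<j\le j_1}\|u_j-u_{j-1}\|,\quad D_0=\|u_{j_0}-c\|,\quad D_1=\|u_{j_1}-c\|,\quad s=\|z_{j_1}-c\|.$$
Then $D_1\le D_0+p$. All points before $z_{j_1}$ lie within distance $r$ of $c$, so $s\le2r$. Summation by parts gives
$$\begin{aligned}\frac12\sum_j\big(\|z_{j-1}-u_j\|^2-\|z_j-u_j\|^2\big)&=-\frac{s^2}2+\langle z_{j_1}-c,u_{j_1}-c\rangle-\sum_j\langle z_{j-1}-c,u_j-u_{j-1}\rangle\\&\le-\frac{s^2}2+2rD_1+rp.\end{aligned}$$
A radius can be doubled only if it is at most the diameter. Hence $r>\rho$ implies $r\le4G/\lambda$, so $\mu\ge\lambda$ and $5G^2N/\mu\le1285G^2/\lambda\le B/8$. The sum $\Sigma$ of the $\ell_j$ over the epoch therefore satisfies
$$\Sigma\le\frac Br(2D_1+p)-\frac{Bs^2}{2r^2}+\mathbf 1\{r>\rho\}\Big(\frac B8-\frac\lambda2\sum_j\|z_j-u_j\|^2\Big).\tag{4}$$
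Give the epoch the potential $\Psi=4BD_0/r+\frac B4\log_2(r/\rho)$, and let $\Psi'$ be the potential of the next epoch. There are three cases.

*Exit.* Here $s\ge r$ and $\Psi'-\Psi\le(4p-2D_1)B/r+B/4$. By (4), $\Sigma+\Psi'-\Psi\le5Bp/r-B/8$.

*Timeout.* Let $\beta=\frac1N\sum_j\|z_j-u_j\|$. The new center is within $\beta+p$ of $u_{j_1}$, so $\Psi'-\Psi\le(8\beta+12p-4D_1)B/r-B/4$. Moreover,
$$\frac{8B\beta}r-\frac\lambda2\sum_j\|z_j-u_j\|^2\le\frac{8B\beta}r-\frac{\lambda N\beta^2}2\le\frac{32B\mu}{\lambda N}\le\frac B8.$$
By (4), $\Sigma+\Psi'-\Psi\le13Bp/r$.

*The final, unfinished and possibly empty epoch.* Here (4) gives $\Sigma\le\Psi+3Bp/r$.

The first potential is zero, and $B/r\le B/\rho=\sqrt{B\mu_0}$. Summing over the epochs completes the proof. ∎

A single Step with $a=1$ always meets the movement condition of Lemma 2, because
$$\|z'-z\|\le\min\{2G/\lambda,\,3G/\mu\}\le\sqrt{6G^2/(\lambda\mu)}\le r.\tag{5}$$

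**Proof of Theorem 3.** We begin with MOM$(m)$ and MOM$^+(m)$. Number the steps $j=1,\dots,KT$. Let $F_j=f_{\lceil j/K\rceil}$, let $u_j$ be its minimizer, and let $(w_j,z_j)$ be the output of step $j$, with $w_0=z_0=x_1$. Put
$$e_j=F_j(w_j)-F_j(u_j),\qquad\tilde e_j=F_j(w_{j-1})-F_j(u_j),\qquad\ell_j=(m+1)e_j-m\tilde e_j.$$
Replacing $f_t$ by $f_{t+1}$ changes the suboptimality of any point by at most $2\sup|f_{t+1}-f_t|$. Thus $\sum_j(\tilde e_j-e_j)\le2\bar V$. Using also convexity for the average $x_{t+1}$, we get
$$\text{D-Regret}_T\le2\bar V+\frac1K\sum_je_j,\qquad\sum_je_j\le2m\bar V+\sum_j\ell_j.\tag{6}$$

*Part (a).* Set $F_0=f_1$ and
$$\Phi_j=\max_{u\in\{x_1^*,\dots,x_T^*\}}\Big\{F_j(w_j)-F_j(u)+\frac\lambda2\|z_j-u\|^2\Big\}.$$
For $j\ge1$ we have $\Phi_j\ge e_j\ge0$. Since $m=\sqrt\kappa$ gives $\mu=m\lambda$, Lemma 1 yields
$$(m+1)\Phi_j\le m\big(\Phi_{j-1}+2\sup|F_j-F_{j-1}|\big).$$
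Every $u=x_t^*$ satisfies $f_1(u)-f_1(x_1^*)\le2\mathcal V_T$. By strong convexity,
$$\tfrac\lambda2\|x_1-u\|^2\le\lambda\|x_1-x_1^*\|^2+\lambda\|u-x_1^*\|^2\le2(f_1(x_1)-f_1(x_1^*))+4\mathcal V_T.$$
Hence $\Phi_0\le4\bar V$. Summing the recursion gives $\sum_{j\ge1}\Phi_j\le6m\bar V$, and (6) proves (a).

*Part (b).* Here $K\le m\le\sqrt\kappa$ and $\mu=L/m$, so $\lambda m\le\mu$ and $\lambda K\le\mu$. Lemma 1 gives
$$\ell_j\le\frac\mu2\|z_{j-1}-u_j\|^2-\frac{\mu+\lambda}2\|z_j-u_j\|^2.\tag{7}$$
In particular, $me_j+\frac\mu2\|z_j-u_j\|^2$ is nonincreasing within a round. Let $b_t=\|z_{Kt}-x_t^*\|$, so $b_0=0$. For each step $j$ of round $t$ we have $\frac\mu2b_t^2\le me_j+\frac\mu2\|z_j-u_j\|^2$. Multiplying by $\lambda/(2\mu)$ shows that
$$\frac\lambda4b_t^2\le\frac{e_j}2+\frac\lambda2\|z_j-u_j\|^2.$$
Substitute this into (7) and sum:
$$\begin{aligned}\sum_j\Big(\ell_j-\frac{e_j}2\Big)&\le\sum_t\Big(\frac\mu2\big((b_{t-1}+d_t)^2-b_t^2\big)-\frac{K\lambda}4b_t^2\Big)\\&\le\sum_t\Big(\frac\mu2d_t^2+\mu b_{t-1}d_t-\frac{K\lambda}4b_{t-1}^2\Big)\le\Big(\frac\mu2+\frac{\mu^2}{K\lambda}\Big)\bar S\le\frac{3\mu^2\bar S}{2K\lambda}.\end{aligned}$$
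By (6), $\sum_je_j\le4m\bar V+3\mu^2\bar S/(K\lambda)$. Substituting $m=MK$ and using (6) again proves (b).

*Part (c).* Lemma 1 shows that the $\ell_j$ satisfy (3). By (5) and Lemma 2,
$$\sum_j\ell_j\le13\sqrt{BL/m}\,\bar P=1664\sqrt{\kappa/m}\,G\bar P.$$
Now apply (6) with $m=MK$.

*Part (d).* Consider one round of RES, started at $x=x_t$ with output $x^+$. Write $f=f_t$, $u=x_t^*$, $b=\|x-u\|$, $b'=\|x^+-u\|$ and $\Gamma=b^2-b'^2$. Since $Lk^2\le2LA_k$, Lemma 1 applies with $\varepsilon=0$ and telescopes to
$$A_k(f(w^k)-f(u))+(L+\lambda A_k/2)\|z^k-u\|^2\le Lb^2.\tag{8}$$
So every $z^k$ lies within distance $b$ of $u$, and so does their convex combination $w^K$. The variance identity for the four points averaged in $x^+$ gives
$$\Gamma\ge\tfrac14(b^2-\|z^1-u\|^2)+\tfrac14(b^2-\|z^K-u\|^2)+\tfrac1{16}\|x-w^K\|^2,\tag{9}$$
where all three terms are nonnegative. By (8), $b^2-\|z^K-u\|^2$ is at least $A_K(f(w^K)-f(u))/L$, and also at least $b^2/(1+2\kappa/A_K)\ge b^2/(4q^2)$. Therefore
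$$f(w^K)-f(u)\le\frac{8L\Gamma}{K^2},\qquad\|x-w^K\|\le4\sqrt\Gamma,\qquad b\le4q\sqrt\Gamma.\tag{10}$$

Let $I=\langle\nabla f(x)-\nabla f(u),x-u\rangle$. A convex $L$-smooth function on an open convex set satisfies $\|\nabla f(x)-\nabla f(u)\|^2\le LI$ (the Baillon–Haddad theorem; see Pérez-Aros and Vilches, 2021). This extends to $\mathcal X$ by continuity. With $\eta=1/(2L+\lambda)$, we have $z^1=\Pi_{\mathcal X}[x-\eta\nabla f(x)]$ and $u=\Pi_{\mathcal X}[u-\eta\nabla f(u)]$. Hence $\|z^1-u\|^2\le b^2-\eta I$, and (9) gives $I\le12L\Gamma$. By convexity and (10),
$$\begin{aligned}f(x)-f(u)&\le I+\langle\nabla f(u),x-w^K\rangle+\langle\nabla f(u),w^K-u\rangle\\&\le12L\Gamma+4\|\nabla f(u)\|\sqrt\Gamma+8L\Gamma\le24L\Gamma+\|\nabla f(u)\|^2/L.\end{aligned}$$
Restore the index $t$ and set $b_0'=0$. Since $b_t-b_{t-1}'\le d_t$,
$$\sum_t\Gamma_t\le\sum_t(b_t^2-b_{t-1}'^2)\le2\sum_tb_td_t\le8q\Big(\bar S\sum_t\Gamma_t\Big)^{1/2}.$$
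Thus $\sum_t\Gamma_t\le64q^2\bar S$, which proves (d).

*Part (e).* We apply Lemma 2 with $u_t=x_t^*$. Here $\rho=32G/(\lambda q)$.

If $r>\rho$, set $\ell_t=f_t(x_t)-f_t(x_t^*)$. In this case $w'=z'$ and $f_t(x_t)-f_t(z')\le3G^2/\mu$. So Lemma 1 gives (3), and (5) bounds the movement.

If $r=\rho$, set $\ell_t=f_t(w^K)-f_t(x_t^*)$. Then (10) gives (3), since $\mu_0\ge16L/K^2$. By Lemma 1 and the diameter bound, the update moves by at most
$$\min\Big\{\frac{3K^2G}{2L},\frac{2G}\lambda\Big\}\le\frac{2G}\lambda\min\Big\{1,\frac K{\sqrt\kappa}\Big\}\le\rho.$$

It remains to bound the difference $f_t(x_t)-f_t(w^K)\le4G\sqrt{\Gamma_t}$ in the rounds with $r=\rho$. From $\Gamma\le2b(b-b')$ and (10), we get $\sqrt\Gamma\le8q(b-b')$. Over an epoch of radius $\rho$ and path-length $p$, the triangle inequality gives $\sum_t(b_t-b_t')\le2\rho+2p$. These differences therefore add at most $64qG(\rho+p)=B/8+64qGp$ for that epoch. There are at most $n_{\rm exit}+1$ such epochs, so Lemma 2 gives
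$$\text{D-Regret}_T\le(13\cdot512+64)\,qG\bar P+B/8.\qquad∎$$

**Proof of the upper bound in Theorem 2.** Parts (a), (d) and (e) give the first three entries of (2). For the other two, suppose $\bar P,\bar S,\bar V$ are $O(P),O(S),O(V)$. Let $U$ be one of the two cube roots in (2), and put $M_*=\max\{1,U/V\}$.

If $M_*>\sqrt\kappa/K$, part (a) already gives $O(V+U)$. Otherwise, let $M$ be the largest power of two not exceeding $M_*$. The corresponding bound, (b) or (c), is
$$O\big(MV+M_*^3V/M^2\big)\quad\text{or}\quad O\big(MV+M_*^{3/2}V/\sqrt M\big).\tag{11}$$
Both are $O(V+U)$. So one of the algorithms has regret $O(\mathcal R_K(P,S,V)+G^2/\lambda)$. Finally, the lower limits on the budgets imply $\bar P\le3P$, $\bar S\le5S$, $\bar V\le3V$ and $\mathcal R_K(P,S,V)\ge G^2/\lambda$. ∎

### 3.3 Lower Bounds

**Theorem 4.** *The lower bound in Theorem 2 holds for all $P,S,V>0$, even if each query also returns the function value.*

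The construction uses a smoothed maximum of affine functions (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015) with random hidden directions (Woodworth and Srebro, 2016). To control all three regularities at once, we give each direction two slopes. The shallow slope pins the minimizer to a slowly sliding profile. The steep slope is inactive at the minimizer and determines the order in which the directions are revealed.

**Lemma 3.** *Let $\kappa\ge2$ and $H>0$, let $n\ge1$ be an integer, and put $\Delta=\lambda nH^2$. Suppose that positive numbers $h_k,\Delta_k,\delta_k$ for $1\le k\le K$, with $\delta_{K+1}=0$, satisfy*
$$\sum_kh_k^2\le H^2,\qquad\max\{\Delta,\delta_k\}\le\Delta_k\le\Delta_1,\qquad\delta_k-\delta_{k+1}\ge\frac{16\Delta_k^2}{Lh_k^2}.\tag{12}$$
*For every $T$ there are a ball $\mathcal X$ and a random loss sequence with the following properties.*

1. *Assumption 1 holds with $G=4\max_k\Delta_k/h_k$, and $\mathcal E_T=0$.*
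2. *For $t\ge2$, we have $d_t^2\le2H^2/n$ and $\sup|f_t-f_{t-1}|\le\delta_1+2\Delta_1/n$.*
3. *Every algorithm with $K$ queries per round has expected regret at least $T(\Delta+\delta_1)/4$.*

**Proof of Lemma 3.** Order the pairs $i=(s,k)$, with $1-n\le s\le T+n$ and $1\le k\le K$, lexicographically. Give each pair its own block of $d_0$ coordinates, and draw $v_i$ uniformly from the unit sphere of that block. The $v_i$ are independent and orthonormal.

Let $\pi(j)=[1-|j|/n]_+$, so that $\sum_j\pi(j)=n$. In round $t$, define
$$y_i(x)=\pi(s-t)-\frac{\langle v_i,x\rangle}{h_k},\qquad\varphi_i(x)=\Delta y_i(x)+\big[\Delta_k(y_i(x)-1)+\delta_k\mathbf 1\{s=t\}\big]_+,$$
$$g_t=\max\{0,\max_i\varphi_i\},\qquad f_t(x)=\min_p\Big\{g_t(p)+\frac L4\|x-p\|^2\Big\}+\frac\lambda2\|x\|^2.$$
Let $\mathcal X$ be the ball of radius $2\sqrt nH$ about the origin.

*Regularity.* Each $\varphi_i$ is a convex function of $\langle v_i,x\rangle$ with Lipschitz constant at most $\sigma_k=2\Delta_k/h_k$. The Moreau envelope in $f_t$ is therefore convex, $L/2$-smooth and $G/2$-Lipschitz. On $\mathcal X$ we have $\lambda\|x\|\le2\Delta/H\le G/2$. So Assumption 1 holds.

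Between consecutive rounds, each $\varphi_i$ changes uniformly by at most $\delta_1+2\Delta_1/n$. Taking maxima and envelopes preserves this bound.

*Minimizers.* Put $p_t=\sum_{s,k}\pi(s-t)h_kv_{s,k}$. Every $y_i$ vanishes at $p_t$, so $g_t(p_t)=0$. Let $\lambda'=\lambda L/(L+2\lambda)$. The weights $\theta_i=\lambda'\pi(s-t)h_k^2/\Delta$ sum to at most one, and hence
$$g_t(p)\ge\sum_i\theta_i\Delta y_i(p)=\lambda'\langle p_t,p_t-p\rangle.$$
Thus $p_t$ minimizes $g_t+\frac{\lambda'}2\|\cdot\|^2$. Minimizing first over $x$ in the definition of $f_t$ shows that its global minimizer is $x_t^*=Lp_t/(L+2\lambda)$.

We have $\|p_t\|^2\le nH^2$ and $\|p_t-p_{t-1}\|^2\le2H^2/n$. This completes claims 1 and 2. It also gives
$$f_t(x_t^*)\le f_t(p_t)\le\Delta/2.\tag{13}$$

*One query reveals one direction.* Fix $i=(t,k)$, and call $x$ *$i$-blind* if $|\langle v_{i'},x\rangle|\le\epsilon$ for all $i'\ge i$. Choose $\epsilon>0$ so that $\epsilon\max_k\sigma_k\le\gamma/4$, where $\gamma=\min_k(\delta_k-\delta_{k+1})$. Let $g_t^i$ and $f_t^i$ be obtained by deleting all pieces after $i$. We claim that $f_t$ and $f_t^i$ have the same value and gradient at every $i$-blind point $x$.

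Let $p$ minimize $g_t^i(p)+\frac L4\|x-p\|^2$. Then $p=x-2\xi/L$ for some $\xi\in\partial g_t^i(p)$. The vector $\xi$ is orthogonal to $v_{i'}$ for $i'>i$, and $|\langle\xi,v_i\rangle|\le\sigma_k$. By (12), for every $i'>i$,
$$\varphi_i(p)\ge\Delta+\delta_k-\frac\gamma4-\frac{2\sigma_k^2}L\ge\Delta+\delta_{k+1}+\frac\gamma4\ge\varphi_{i'}(p).$$
So $g_t(p)=g_t^i(p)$. Since $g_t\ge g_t^i$ everywhere, $p$ is also the proximal point for $g_t$. The two envelopes then have the same value and the same gradient $\frac L2(x-p)$, which proves the claim.

*Regret.* Consider the auxiliary game in which query $k$ of round $t$ is answered using $f_t^{(t,k)}$. In this game, that query is independent of the $v_{i'}$ with $i'\ge(t,k)$. Likewise, $x_t$ is independent of those with $i'\ge(t,1)$.

For any $x\in\mathcal X$ independent of $v_{i'}$, Chebyshev's inequality gives $\Pr(|\langle v_{i'},x\rangle|>\epsilon)\le4nH^2/(d_0\epsilon^2)$. Take $d_0$ large. By a union bound, with probability at least $1/2$, every query $(t,k)$ is $(t,k)$-blind and every $x_t$ is $(t,1)$-blind. On this event, the claim and induction show that the real and auxiliary games coincide. Keeping only the piece $(t,1)$ in the envelope,
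$$f_t(x_t)\ge\varphi_{t,1}(x_t)-\sigma_1^2/L\ge\Delta+\delta_1/2.$$
By (13), each round then has regret at least $(\Delta+\delta_1)/2$. Regret is nonnegative off this event, so claim 3 follows. ∎

**Proof of Theorem 4.** Write $R=\mathcal R_K(P,S,V)$. We use three instances. In each, the gradient bound is proportional to $H$, and we choose $H$ to make it equal to $G$. A lower bound for a random sequence implies the same bound for one of its realizations.

**Instance 1 ($R>100V$).** Put $M=R/V$. Since $100<M\le q$, we have $\sqrt\kappa/K>99$ and $M\le2\sqrt\kappa/K$. Take
$$n=\Big\lceil\frac\kappa{MK^2}\Big\rceil\le\frac{2\kappa}{MK^2},\qquad h_k=\frac H{\sqrt K},\qquad\Delta_k=\Delta,\qquad\delta_k=(K+1-k)\frac{16Kn\Delta}\kappa.$$
Then $\delta_1\le32\Delta/M\le\Delta$, so (12) holds. Also, $1/n\le4/M$ and $G=4\sqrt K\Delta/H$. Lemma 3 gives
$$\sup|f_t-f_{t-1}|\le\frac{40\Delta}M,\qquad Ld_t^2\le\frac{2M^2K^4\Delta}\kappa,\qquad Gd_t\le6\Delta\sqrt{\frac{MK^3}\kappa}.$$
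On the other hand, both cube roots in (2) are at least $R-V\ge R/2$. Therefore
$$V=\frac RM,\qquad LS\ge\frac{M^2K^4R}{8\kappa},\qquad GP\ge R\sqrt{\frac{MK^3}{8\kappa}}.$$
Each round after the first uses at most a fraction $40\Delta/R$ of each budget. So $T=1+\lfloor R/(40\Delta)\rfloor$ is admissible, and the expected regret is at least $T\Delta/4\ge R/160$.

**Instance 2 ($R\le100V$ and $\kappa\ge128K^2$).** Take $n=\lfloor\kappa/(128K^2)\rfloor$, so that $q^2\le1024n$. Set $h_1^2=H^2/2$ and $\Delta_1=\delta_1=LH^2/64$. For $k\ge2$, set
$$h_k^2=\frac{H^2}{2K},\qquad\Delta_k=\Delta,\qquad\delta_k=(K+1-k)\frac{32Kn\Delta}\kappa.$$
Then $\delta_2\le\Delta\le\Delta_1/(2K^2)$ and $16\Delta_1^2/(Lh_1^2)=\Delta_1/2$. So (12) holds, and $G\le LH$. By Lemma 3, the expected regret is $\Omega(TLH^2)$, while
$$\sup|f_t-f_{t-1}|=O(LH^2),\qquad Ld_t^2=O(LH^2/q^2),\qquad Gd_t=O(LH^2/q).\tag{14}$$
The budgets satisfy $V\ge R/100$, $LS\ge R/q^2$ and $GP\ge R/q$. Hence $T=1+\lfloor cR/(LH^2)\rfloor$ is admissible for a universal $c>0$, and the regret is $\Omega(R)$.

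**Instance 3 ($R\le100V$ and $\kappa<128K^2$).** Here $q<13$, and random quadratics suffice, as in Zhang et al. (2017). Take $\mathcal X=[-2H,2H]$ and $f_t(x)=\frac L2(x-\xi_tH)^2$ with independent uniform signs $\xi_t$. Then $G=3LH$, each round has expected regret at least $LH^2/2$, and (14) holds. Choose $T$ as in Instance 2. ∎

This also completes the proof of Theorem 2.

### 3.4 Comparisons of Mixed and Single-regularity Bounds

Letting two budgets tend to infinity in Theorem 2 shows that each of the coefficients $qG$, $q^2L$ and $q$ is optimal on its own. Their minimum can nevertheless be far from optimal.

For example, let $K=1$ and $qGP=q^2LS=qV=W$, with $W$ large. All three single-regularity bounds equal $W$, whereas the minimax regret is $\Theta(\kappa^{-1/3}W)$. If the budget on $\mathcal S_T$ is removed, the minimax regret is still only $\Theta(\kappa^{-1/6}W)$.

The mixed terms also reduce the number of queries needed. Reading off (2), regret $O(V)$ is attainable exactly when $K$ reaches the following order.

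| Available budgets | Queries per round |
|---|---|
| $V$ only | $\kappa^{1/2}$ |
| $V$ and $P$, with $GP=V$ | $\kappa^{1/3}$ |
| $V$ and $S$, with $LS=V$ | $\kappa^{1/4}$ |

Theorem 1 uses $\Theta(\kappa)$ queries in all three cases.

## 4. Discussion

### 4.1 Extensions to Unknown Regularities

OMGD needs no knowledge of the regularities, and our algorithms can be combined so that they need none either. Put $\Lambda=\log_2(2q)$. Let $R_1,\dots,R_5$ be the five entries of $\mathcal R_K(\bar P,\bar S,\bar V)$, with $\mathcal E_T/L$ added to $R_2$. The next theorem is proved in Appendix A.

**Theorem 5.** *Under Assumption 1, for every $K\ge1$, the following guarantees are attainable without knowledge of $T$ or of any regularity.*

*(i) A deterministic algorithm with $O(K\Lambda)$ queries per round has regret*
$$O\Big(\min\{R_1,R_2,R_3,R_4,R_5\}+\frac{G^2}\lambda\ln(2\Lambda)\Big).$$
*(ii) A randomized algorithm with at most $K$ queries per round has expected regret*
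$$O\Big(\min\{R_1,R_2,R_3,\Lambda^{4/3}R_4,\Lambda R_5\}+\frac{G^2}\lambda\ln(2\Lambda)\Big).$$

**Remark 2.** For $K=\lceil\sqrt\kappa\rceil$ we have $q,\Lambda\le2$. Part (i) then gives the guarantee of Theorem 1 deterministically with $O(\sqrt\kappa)$ queries, up to an additive $O(G^2/\lambda)$. Part (ii) gives all three optimal single-regularity coefficients simultaneously, even with one query per round.

### 4.2 Scope of the Results

Theorem 2 concerns bounds that, like (1), depend on neither the horizon nor the dimension. Smaller regret may be possible when either is restricted. Our query points need not equal the submitted decision. We do not know whether the logarithmic factors in Theorem 5 are necessary.

## 5. Conclusion

We determined the minimax dynamic regret of strongly convex and smooth functions under joint budgets on path-length, squared path-length and function variation, for every number of queries per round. Once $K$ reaches order $\sqrt\kappa$, the rate is the best of three worlds. Below that threshold, intermediate momentum exploits slowly moving minimizers and slowly changing losses together. This yields two further terms, which can be polynomially smaller in $\kappa$.

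## Appendix A. Proof of Theorem 5

The experts are RES, RES$^+$ and MOM$(\sqrt\kappa)$, together with MOM$(MK)$ and MOM$^+(MK)$ for all powers of two $M\in[1,\sqrt\kappa/K]$. There are $J\le3+2\Lambda$ of them. By Theorem 3 and the argument leading to (11), one of them has regret $O(\min_iR_i+G^2/\lambda)$. If $\bar V=0$, Theorem 3(a) gives this directly.

We aggregate the experts with the Prod update (Cesa-Bianchi et al., 2007) on linearized losses, cancelling the second-order term by strong convexity as in Zhang et al. (2022). Let $x_{t,i}$ be the decision of expert $i$. Start from $\omega_{1,i}=1/J$, put $\eta=\lambda/(4G^2)$, and set
$$x_t=\sum_i\omega_{t,i}x_{t,i},\qquad s_{t,i}=\eta\langle\nabla f_t(x_t),x_t-x_{t,i}\rangle,\qquad\omega_{t+1,i}=\omega_{t,i}(1+s_{t,i}).$$
Since $|s_{t,i}|\le1/2$ and $\sum_i\omega_{t,i}s_{t,i}=0$, the weights remain a probability vector. Moreover,
$$\eta\big(f_t(x_t)-f_t(x_{t,i})\big)\le s_{t,i}-\frac{\eta\lambda}2\|x_t-x_{t,i}\|^2\le s_{t,i}-s_{t,i}^2\le\ln(1+s_{t,i}).$$
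Summing and using $\omega_{T+1,i}\le1$ gives
$$\sum_t\big(f_t(x_t)-f_t(x_{t,i})\big)\le\frac{4G^2}\lambda\ln J.\tag{15}$$
This proves (i), with $JK+1$ queries per round.

For (ii), submit $x_t$ and then independently draw at most one task to perform:

- With probability $1/8$, update the weights.
- With probability $1/8$ each, advance one of the first three experts by one round on $f_t$.
- With probability $1/(4\Lambda)$ each, advance one of the remaining experts in the same way.

Everything not selected stays unchanged. All decisions of round $t$ are determined before the draw. Inequality (15) holds over the rounds in which the weights are updated, so it holds in expectation over all rounds with an extra factor of $8$. For the same reason, an expert selected with probability $p$ has expected total regret equal to $1/p$ times its expected regret on its own subsequence.

On that subsequence, the quantities $\bar P$ and $\mathcal E_T$ do not increase, and $\bar V$ at most doubles. By Cauchy–Schwarz, its value of $\bar S$ is at most $\sum_t\tau_td_t^2$. Here $\tau_t$ is the length of the gap between consecutive selections that contains $t$, counting time $0$ as selected and continuing the draws beyond $T$. Since $\mathbb E\tau_t\le2/p$, this sum has expectation at most $2\bar S/p$.

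The bounds in Theorem 3 are affine in these quantities. So the first three experts lose only constant factors. The others have expected regret
$$O\Big(\Lambda M\bar V+\frac{\Lambda^2\kappa L\bar S}{M^2K^4}\Big)\qquad\text{and}\qquad O\Big(\Lambda M\bar V+\Lambda\sqrt{\frac\kappa{MK^3}}\,G\bar P\Big),$$
respectively. The argument leading to (11), applied with the budgets $(\bar P,\Lambda\bar S,\bar V)$, gives $O(\Lambda^{4/3}R_4)$ and $O(\Lambda R_5)$. ∎
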